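\documentclass{ifacconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Sensitivity of nonlinear consensus protocols to measurement errors with applications to quantized systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how far measurement errors of size $\eps$ can move a trajectory of the protocol $\dot x=-Lf(x)$ on a fixed, strongly connected digraph. The errors enter the argument of $f$, whose components are monotone and may be discontinuous. The deviation is shown to be $O(\eps)$, uniformly in time, in the initial state and in $f$, if and only if the digraph has no rotation. A rotation is a nonconstant placement of the nodes on a circle in which every edge advances by an angle in $[0,\pi)$. On vertex-transitive undirected graphs with $n$ nodes the best constant is $n-1$. For initial states at bounded distance from the equilibria, the deviation is $O(\sqrt\eps)$ as $\eps\to0$ on every strongly connected digraph, and the worst case over $f$ has exactly this order on directed cycles with at least four nodes. Error bounds for hysteretic and sampled implementations of quantized consensus follow.
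\end{abstract}

\end{frontmatter}

\section{Introduction}

Consensus protocols often have to run on coarse or distorted measurements. A standard continuous-time model is
\begin{equation}\label{e:ideal}
\dot y=-Lf(y),
\end{equation}
where $L$ is a graph Laplacian and $f$ acts componentwise. We first recall the closest results on this model. For the uniform quantizer, \cite{Ceragioli2011} proved convergence to practical consensus and proposed hysteresis as a remedy for chattering, and \cite{Frasca2012} treated time-varying digraphs. Strictly increasing discontinuous functions were studied by \cite{Liu2015}. Our starting point is \cite{Wei2017}, where each agent has its own monotone function, with no continuity requirement, and all Filippov solutions on a strongly connected digraph are shown to approach the set of equilibria.

A Filippov solution is an idealization. Noise, hysteresis and sampling make each agent switch slightly early or late, so the system that actually runs is
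\begin{equation}\label{e:noisy}
\dot x=-Lf(x+e(t)),\qquad \|e(t)\|_\infty\le\eps .
\end{equation}
We ask how far a solution of \eqref{e:noisy} can get from the solution of \eqref{e:ideal} with the same initial state. The convergence theorems do not settle this. The equilibria may fill whole boxes, so errors made during the transient need not be forgotten. Treating a quantizer of step $\Delta$ as a bounded disturbance, as in Theorem 1 of \cite{Ceragioli2011}, leads to bounds of order $\Delta+\eps$, which do not vanish with $\eps$.

The general theory gives convergence as $\eps\to0$ on bounded time intervals, without a rate (\cite{Filippov1988}). One-sided Lipschitz inclusions admit estimates of order $1/2$, with constants depending on the horizon and on the size of the vector field (\cite{Donchev1998}). First order is known under a stronger componentwise condition (\cite{Lempio1998}). That condition fails for \eqref{e:ideal} as soon as some $f_j$ jumps, because the jump enters the equations of other agents. Lipschitz estimates are also known for a related model, the Skorokhod problem, for open networks (\cite{Harrison1981}) and under geometric sufficient conditions (\cite{Dupuis1991,Krejci2001}). We are not aware of an earlier estimate for \eqref{e:noisy} that is uniform in time and in $f$.

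This paper makes two contributions, both for strongly connected digraphs. First, we determine when the deviation is at most $\kappa\eps$ with $\kappa$ depending only on $L$. This holds exactly when the digraph has no \emph{rotation} (Definition \ref{d:rotation}), a condition on the edge set alone. Undirected graphs have none, and for them we bound $\kappa$ explicitly. Thus directed and undirected graphs, which obey the same convergence theorem, differ in their sensitivity. Second, for initial states at bounded distance from the equilibria, we prove a bound of order $\sqrt\eps$ with or without rotations, and we show that the exponent cannot be improved.

Section \ref{s:prelim} contains the notation and three lemmas. The upper and lower bounds are proved in Section \ref{s:main} and applied to quantizers in Section \ref{s:quant}. Section \ref{s:concl} concludes and lists what remains open.

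\section{Preliminaries}\label{s:prelim}

Unless stated otherwise, $\calG$ is a strongly connected weighted digraph with nodes $\calI=\{1,\dots,n\}$, $n\ge2$, and no loops. We have $a_{ij}>0$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. The neighbors of $i$ form the set $N_i=\{j\mid a_{ij}>0\}$, and
\[
(Lv)_i=\sum_j a_{ij}(v_i-v_j).
\]
Let $d_i=\sum_ja_{ij}$, let $d=\max_id_i$, and let $\underline a$ be the smallest positive weight. There is a positive vector $w$ with $w^\top L=0$ and $\sum_iw_i=1$. We write
\[
\|v\|=\sum_iw_i|v_i|,\qquad \osc v=\max_iv_i-\min_iv_i ,
\]
so that $\|Lv\|\le\|Lv\|_\infty\le d\osc v\le 2d\|v\|_\infty$. Inequalities and absolute values of vectors are componentwise, and $\one_S$ is the indicator vector of $S\subset\calI$.

Deleting row and column $k$ of $L$ leaves a nonsingular M-matrix, whose inverse is nonnegative. Hence there is a unique $h^k\ge0$ with
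\begin{equation}\label{e:h}
h^k_k=0,\qquad (Lh^k)_i=1\quad(i\ne k).
\end{equation}
From $w^\top Lh^k=0$ we get $\sum_ja_{kj}h^k_j=(1-w_k)/w_k$. Put $H=\max_{i,k}h^k_i$.

\begin{definition}\label{d:rotation}
A \emph{rotation} of $\calG$ is a nonconstant map $\theta:\calI\to\R/2\Z$ such that $\theta_i-\theta_j\in[0,1)$ modulo $2$ whenever $j\in N_i$. Its nonempty level sets are called \emph{classes}.
\end{definition}

This resembles a circular coloring of a digraph (\cite{Bokal2004}), but here a class may contain cycles. A directed cycle with $n\ge3$ nodes has the rotation $\theta_i=2i/n$. Two nodes joined in both directions must lie in one class, so a connected undirected graph has no rotation. Two-way edges are not the only obstruction. A directed cycle contained in some $N_i$ is placed within half of the circle and therefore lies in one class. This excludes a rotation of the tournament on $\Z/7\Z$ with $N_i=\{i-1,i-2,i-4\}$.

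A \emph{wave} is a sequence of nonconstant vectors $\sigma^0,\sigma^1,\ldots$ in $\{-1,1\}^n$ such that each coordinate changes infinitely often and
\begin{equation}\label{e:wave}
\sigma^k_i\ne\sigma^{k-1}_i\ \Longrightarrow\ \sigma^k_j=\sigma^k_i\ \text{ for all } j\in N_i .
\end{equation}

\begin{lemma}\label{l:wave}
$\calG$ has a rotation if and only if it has a wave.
\end{lemma}

\begin{pf}
Given a rotation, let $\sigma_i(\tau)=1$ if $\tau-\theta_i\in[0,1)$ modulo $2$, and $\sigma_i(\tau)=-1$ otherwise. Let $\tau_0<\tau_1<\cdots$ be the nonnegative jump points of $\sigma(\cdot)$, and put
\begin{equation}\label{e:Sk}
\sigma^k=\sigma(\tau_k),\qquad S_k=\{i\mid \theta_i\equiv\tau_k \bmod 1\}.
\end{equation}
The coordinates that change at step $k$ are those in $S_k$, and \eqref{e:wave} follows from Definition \ref{d:rotation}. If $\sigma^{k-1}$ were constant, then by \eqref{e:wave} the set $S_k$ would contain the neighbors of its members. Then $S_k=\calI$ and $\sigma^k$ is constant, which forces $\theta$ to be constant. So we have a wave.

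Conversely, a wave has a segment with equal ends in which all coordinates change. Repeat it periodically over $\Z$, with period $T$. Let $t_i(l)$, $l\in\Z$, be the successive steps at which coordinate $i$ changes, with $l$ even for changes to $1$. If $j\in N_i$, then by \eqref{e:wave} coordinate $j$ changes at least once in each interval $(t_i(l),t_i(l+1)]$. By strong connectivity all coordinates have the same number $m$ of changes per period, so $j$ changes exactly once in each such interval. Hence, for an even integer $o$ depending on the edge,
\begin{equation}\label{e:interlace}
t_j(l+o)\le t_i(l)<t_j(l+o+1),\qquad l\in\Z .
\end{equation}
Let $\theta_i$ be the mean of the periodic sequence $mt_i(l)/T-l$. Averaging \eqref{e:interlace} gives $\theta_i-\theta_j-o\in[0,1)$. If $\theta$ were constant modulo $2$, the first inequality in \eqref{e:interlace} would be an equality for all $l$ and all edges. All coordinates of the periodic sequence would then coincide, which is excluded.
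\end{pf}

The next lemma is a form of the classical $\ell^1$ contraction for conservative monotone systems; cf.\ \cite{Crandall1980}.

\begin{lemma}\label{l:kato}
Let $\zeta$ be absolutely continuous with $\dot\zeta=-L\omega+r$, where $\omega,r$ are integrable and $\zeta_i\omega_i\ge0$ a.e.\ for all $i$. Then, almost everywhere,
\[
\tfrac{d}{dt}|\zeta|\le-L|\omega|+|r|,\qquad \tfrac{d}{dt}\|\zeta\|\le\|r\| .
\]
\end{lemma}

\begin{pf}
Where $\zeta_i\neq0$, multiply the $i$th equation by $\sign\zeta_i$. At almost every time with $\zeta_i=0$, both $\dot\zeta_i$ and $\frac d{dt}|\zeta_i|$ vanish, and the equation gives $d_i|\omega_i|\le\sum_ja_{ij}|\omega_j|+|r_i|$. This proves the first inequality. Multiplying it by $w^\top$ gives the second.
\end{pf}

We also use the play operator of hysteresis theory.

\begin{lemma}[\cite{Krasnoselskii1989}]\label{l:play}
Let $\varphi:[s,t]\to\R$ be absolutely continuous and $b\ge0$. There is an absolutely continuous $P$ with $P(s)=\varphi(s)$ and $|\varphi-P|\le b$ such that, at almost every time with $\dot P\ne0$, we have $\dot P=\dot\varphi$ and $\varphi-P=b\sign\dot P$.
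\end{lemma}

\section{Multi-Agent Systems with Inexact Nonlinear Measurements}\label{s:main}

Let $f(x)=[f_1(x_1),\dots,f_n(x_n)]^\top$. We work with the class of functions used by \cite{Wei2017}.

\begin{assumption}\label{a:f}
Each $f_i:\R\to\R$ is nondecreasing and takes both positive and negative values.
\end{assumption}

For $\eps\ge0$ define, with one-sided limits,
\[
F_i^\eps(\xi)=\big[f_i((\xi-\eps)^-),\,f_i((\xi+\eps)^+)\big].
\]
An \emph{$\eps$-solution} is a locally absolutely continuous $x$ with $\dot x=-Lu$ a.e., where the input $u$ is measurable and $u_i\in F_i^\eps(x_i)$. Since $\prod_iF^0_i$ is the Filippov map of $f$, these are the Filippov solutions of \eqref{e:noisy} with measurable $e$. Note that each agent uses the same measured value as it sends to the others.

We call a $0$-solution \emph{exact}. The equilibria form the set
\[
\calD=\Big\{p\in\R^n \Bigm| \bigcap_iF^0_i(p_i)\ne\emptyset\Big\},
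\]
which is nonempty by Assumption \ref{a:f}. Exact solutions exist locally (\cite{Filippov1988}), and by Lemma \ref{l:kato} the distance $\|\cdot\|$ between two of them does not increase. So they are unique in forward time, bounded and complete.

Our object of study is the worst-case deviation
\[
\Omega(\eps)=\sup\|x(t)-y(t)\|_\infty .
\]
The supremum is over all $f$ satisfying Assumption \ref{a:f}, all $t\ge0$, all $\eps$-solutions $x$ and all exact solutions $y$ such that $x(0)=y(0)$ is within $\|\cdot\|_\infty$-distance $1$ of $\calD$. The \emph{gain} of $\calG$ is
\[
\kappa=\sup_{\eps>0}\Omega(\eps)/\eps .
\]
Replacing $x$ by $c\,x(\cdot/c)$ and $f$ by $f(\cdot/c)$ multiplies $\eps$ and all distances by $c$. Hence $\kappa$ is the best constant in $\|x(t)-y(t)\|_\infty\le\kappa\eps$ for arbitrary common initial states.

Let $x$ be an $\eps$-solution with input $u$, and $y$ an exact solution with input $v$. Put $z=x-y$ and $W(t)=\int_0^t(u-v)$. By monotonicity, $z_i<-\eps$ implies $u_i\le v_i$, and $z_i>\eps$ implies $u_i\ge v_i$. Thus, almost everywhere,
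\begin{equation}\label{e:rule}
\begin{gathered}
\dot z=-L\dot W,\\
\dot W_i>0\Rightarrow z_i\ge-\eps,\qquad \dot W_i<0\Rightarrow z_i\le\eps .
\end{gathered}
\end{equation}
These relations do not involve $f$. If $z(0)=0$, then $z=-LW$, so each $W_i$ moves toward the average of its neighbors, at an arbitrary speed and with a small overshoot. The next lemma controls the overshoots with the help of a single node.

\begin{lemma}\label{l:anchor}
Let $z,W$ be absolutely continuous and satisfy \eqref{e:rule} on $[s,t]$, and let $k\in\calI$.
\begin{enumerate}[(i)]
\item If $w_k|z_k|>\eps$ on $[s,t]$, then $\|z(t)\|\le\|z(s)\|+c_1\eps$, where $c_1=2dH$.
\item If $|W_k-W_k(s)|\le\eta$ on $[s,t]$, then each $W_i$ is uniformly within $\eps H+\eta$ of a function of total variation at most $H\|z(s)\|_\infty$.
\item If $z=-LW$, $\max_iW_i(s)\le M$, and $W_k\le M$ on $[s,t]$, then $\max_iW_i\le M+\eps H$ on $[s,t]$.
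\end{enumerate}
\end{lemma}

\begin{pf}
For (i) and (ii) let $b=\eps h^k+\eta\one_\calI$, with $\eta=0$ in (i). For $i\ne k$ let $P_i$ be given by Lemma \ref{l:play} for $W_i$ and $b_i$. Let $P_k=W_k$ in (i) and $P_k\equiv W_k(s)$ in (ii). Then $|W-P|\le b$, and $\zeta=z+L(W-P)$ satisfies $\dot\zeta=-L\dot P$ and $\zeta(s)=z(s)$.

Let $i\ne k$. At almost every time with $\dot P_i>0$ we have $z_i\ge-\eps$ and $W_i-P_i=b_i$, so $\zeta_i\ge-\eps+(Lb)_i=0$. The case $\dot P_i<0$ is symmetric, so $\zeta_i\dot P_i\ge0$. The same inequality holds for $i=k$. In (ii) this is trivial. In (i) it follows from $z_k\dot W_k\ge0$ and
\[
|\zeta_k-z_k|\le\eps\sum_ja_{kj}h_j^k\le\eps/w_k<|z_k| .
\]
So Lemma \ref{l:kato} applies with $r=0$. It gives $\|\zeta(t)\|\le\|z(s)\|$, and (i) follows since there $\|z-\zeta\|\le2dH\eps$. It also shows that $V=\int_s^t|\dot P|$ satisfies $LV\le|z(s)|$. In (ii) we have $V_k=0$, so $V\le\|z(s)\|_\infty h^k$ by \eqref{e:h}.

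For (iii) take $\eps'>\eps$ and $\phi=\max_i(W_i-M-\eps'h^k_i)$. When $\phi>0$, a maximizing index $i$ differs from $k$ and has $(LW)_i\ge\eps'$. By \eqref{e:rule}, $\dot\phi=\dot W_i\le0$ at almost every such time. As $\phi(s)\le0$, we get $\phi\le0$. Now let $\eps'\downarrow\eps$.
\end{pf}

\begin{theorem}\label{t:lip}
Suppose $\calG$ is strongly connected and has no rotation. Then $\kappa<\infty$.
\end{theorem}

\begin{pf}
We assume $\kappa=\infty$ and construct a wave in four steps. This contradicts Lemma \ref{l:wave}.

{\it (i)} Since $\|z\|_\infty\le d\osc W$, the ratio $\osc W/\eps$ is unbounded. After rescaling we obtain a sequence of functions $W$, with $\eps\to0$, that satisfy \eqref{e:rule} with $z=-LW$ and whose oscillation grows from $0$ to $2$. We suppress the sequence index; all limits below refer to it.

Let $T$ be the first time with $\osc W=2$, and $t_0$ the last earlier time with $\osc W=1$. Add a constant so that $\min_iW_i(t_0)=0$. Let $t_{l+1}$ be the first time in $[t_l,T]$ with $\|W-W(t_l)\|_\infty=1/4$, or $T$ if there is none. Put $I_l=[t_l,t_{l+1}]$.

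A coordinate that is minimal at $t_l$ stays below $\max_iW_i(t_l)$ on $I_l$. By Lemma \ref{l:anchor} (iii), the maximum rises by at most $\eps H$ on $I_l$. The same argument applies to $-W$, so
\begin{equation}\label{e:strip}
-(l+1)\eps H\le W_i\le1+(l+1)\eps H\quad\text{on }I_l .
\end{equation}
In particular, for each fixed $l$ we eventually have $t_{l+1}<T$. Pass to a diagonal subsequence along which $\max_{I_l}W_i$ and $\min_{I_l}W_i$ converge for all $i,l$, and define
\[
\alpha_l=\{i\mid \max_{I_l}W_i\to1\},\qquad \beta_l=\{i\mid\min_{I_l}W_i\to0\}.
\]
These sets are nonempty by \eqref{e:strip} and $\osc W\ge1$. They are disjoint, since the range of $W_i$ on $I_l$ has length at most $1/2$.

{\it (ii)} Let $l'\le l$, and let $s\le t$ be times in $I_{l'}\cup\dots\cup I_l$ with $\limsup W_i(s)<1$ and $W_i(t)\to1$. We claim that
\begin{equation}\label{e:entry}
N_i\subset\alpha_{l'}\cup\dots\cup\alpha_l .
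\end{equation}
Fix a small $\xi>0$. Eventually there is a set of times in $[s,t]$ of positive measure on which $W_i\ge1-\xi$ and $\dot W_i>0$. At almost all of them $(LW)_i\le\eps$, so
\[
\sum_ja_{ij}(1-W_j)=d_i(1-W_i)+(LW)_i\le d\xi+\eps .
\]
By \eqref{e:strip}, each term on the left is at least $-o(1)$. Hence $W_j\ge1-d\xi/\underline a-o(1)$ at such a time for all $j\in N_i$. Letting $\xi\to0$ proves \eqref{e:entry}.

{\it (iii)} For every $k$ there are infinitely many $l$ with $\lim\min_{I_l}W_k<1$. Otherwise, for every $m$, there are $m$ consecutive intervals on whose union $W_k\to1$ uniformly. On each of them $W$ moves by $1/4$, and $\|z\|_\infty\le2d$. Lemma \ref{l:anchor} (ii) then gives $m/4\le2ndH+o(1)$, which is false for large $m$.

Combining this with \eqref{e:entry}, if a node lies in infinitely many $\alpha_l$, then so do its neighbors. Some node does, so by strong connectivity all nodes do. By symmetry, every node lies in infinitely many $\beta_l$.

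{\it (iv)} For large $l$, consider the last $l'\le l$ with $i\in\alpha_{l'}\cup\beta_{l'}$. Put $\sigma_i^l=1$ if $i\in\alpha_{l'}$ and $\sigma^l_i=-1$ otherwise. Each $\sigma^l$ is nonconstant by (i), and each coordinate changes infinitely often by (iii). If coordinate $i$ changes to $1$ at step $l$, then $i\in\alpha_l\setminus\alpha_{l-1}$, so $\limsup W_i(t_l)<1$. Then \eqref{e:entry} with $l'=l$ gives $N_i\subset\alpha_l$. Changes to $-1$ are symmetric. Hence \eqref{e:wave} holds.
\end{pf}

For undirected graphs the gain can be estimated directly. Let $L^\dagger$ be the pseudoinverse of $L$ and $\ell=\max_kL^\dagger_{kk}$. The matrix $M$ in the next proof is the potential that \cite{Coppersmith1993} used to bound meeting times of random walks.

\begin{theorem}\label{t:undirected}
Suppose $\calG$ is undirected and connected. Then
\[
n-1\le\kappa\le n-1+n\max_id_i(\ell-L^\dagger_{ii}).
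\]
In particular, $\kappa=n-1$ if the weighted graph $\calG$ is vertex-transitive.
\end{theorem}

\begin{pf}
The matrix $M_{ij}=n(\ell-L^\dagger_{ij})$ is symmetric, and it is nonnegative because $L^\dagger$ is positive semidefinite. Moreover, $(LM)_{ij}$ equals $1$ for $i\ne j$ and $1-n$ for $i=j$. Let $z=-LW$, $W(0)=0$, $\eps'>\eps$, and
\[
\phi=\max_{i,j}\,(W_i-W_j-\eps'M_{ij}).
\]
When $\phi>0$, a maximizing pair has $i\ne j$. Maximality in $i$ gives $(LW)_i\ge\eps'$, and maximality in $j$ gives $(LW)_j\le-\eps'$. By \eqref{e:rule}, $\dot\phi=\dot W_i-\dot W_j\le0$ at almost every such time. Thus $\phi\le0$, and letting $\eps'\downarrow\eps$ gives $|W_i-W_j|\le\eps M_{ij}$. The upper bound follows from
\[
|z_i|\le\eps\sum_ja_{ij}M_{ji}=\eps\,(d_iM_{ii}+n-1).
\]

For the lower bound let every $f_i(\xi)$ be $\Delta\lfloor\xi/\Delta+1/2\rfloor$, with $\Delta\ge2n\eps$. Start at the equilibrium with $x_k=0$ and $x_i=\Delta/2$ for $i\ne k$. The input $u=\Delta h^k/H$ defines an $\eps$-solution on $[0,\eps H/\Delta]$. Along it each $x_i$, $i\ne k$, decreases by $\eps$, and $x_k$ increases by $(n-1)\eps$.

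Finally, on a vertex-transitive graph the diagonal of $L^\dagger$ is constant.
\end{pf}

We now allow rotations.

\begin{theorem}\label{t:holder}
Suppose $\calG$ is strongly connected and Assumption \ref{a:f} holds. Let $x$ be an $\eps$-solution and $y$ the exact solution with $y(0)=x(0)$. Then, for all $p^0\in\calD$ and all $t\ge0$ at which $x$ is defined,
\[
\|x(t)-y(t)\|_\infty\le C\Big(\eps+\sqrt{\eps\,\|x(0)-p^0\|_\infty}\Big),
\]
where $C$ depends only on $L$.
\end{theorem}

\begin{pf}
We may assume $\eps>0$ and work on a compact time interval. By changing $f_i$ outside a large interval, we may also assume $f_i(\xi)\to\pm\infty$ as $\xi\to\pm\infty$.

A \emph{$\rho$-move} of a path $x$ is an interval $[s,t]$ with $\|x(t)-x(s)\|\ge\rho$. Let $\nu_\rho(x;I)$ be the largest number of nonoverlapping $\rho$-moves in $I$. We omit $I$ when it is the whole time interval. The proof has five steps. The first shows that each move adds only $O(\eps)$ to the deviation, and the next three count the moves.

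{\it (i)} If \eqref{e:rule} holds and $\|z\|\ge r>2n\eps$ on $[s,t]$, then
\begin{equation}\label{e:pump}
\|z(t)\|\le\|z(s)\|+c_1\eps\big(1+\nu_{r/(2n)}(z;[s,t])\big).
\end{equation}
To see this, cut $[s,t]$ whenever $z$ has moved by $r/(2n)$ since the last cut. At the start of each piece some $k$ has $w_k|z_k|\ge r/n$. Then $w_k|z_k|>\eps$ on the whole piece, and Lemma \ref{l:anchor} (i) applies.

{\it (ii)} For $c\in\R$, the points $p$ with $c\in\bigcap_iF_i^0(p_i)$ form a nonempty compact box. These boxes are ordered as $c$ is. The lowest corner of the box at $c$ is the limit of the boxes at $c'\uparrow c$, and its highest corner is the limit of those at $c'\downarrow c$. In each box join these two corners by a monotone polygonal path, passing through $p^0$ if the box contains it. The union is a continuous curve $\gamma:\R\to\calD$ through $p^0$, which we parametrize so that $w^\top\gamma(\tau)=\tau$. Each $\gamma_i$ is nondecreasing and onto $\R$.

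The quantity $w^\top x$ is conserved. Put $p=\gamma(w^\top x(0))$ and $R(t)=\|x(t)-p\|$. Since $\|p-\gamma(\tau)\|=|w^\top(x(t)-\gamma(\tau))|$, the triangle inequality gives
\begin{equation}\label{e:R}
R(t)\le2\|x(t)-\gamma(\tau)\|\qquad\text{for all }\tau .
\end{equation}

{\it (iii)} Suppose that, for all $s\le t$ in a compact interval $I$ and all $\tau$,
\begin{equation}\label{e:fejer}
\|x(t)-\gamma(\tau)\|\le\|x(s)-\gamma(\tau)\|+\eta ,
\end{equation}
where $\eta>0$. With $c_2=3n\cdot n!\,2^{n+1}$, we claim that
\begin{equation}\label{e:few}
\nu_\rho(x;I)\le c_2\diam x(I)/\rho\qquad\text{for }\rho\ge c_2\eta .
\end{equation}
We track support functions of the remaining path, an idea that \cite{Manselli1991} used for steepest descent curves. Increase $\eta$ to $\rho/(3n\cdot n!)$. For $S\subset\calI$ let $x_S=\sum_{i\in S}w_ix_i$, and let $m_S(s)$ be the maximum of $x_S(t)$ over $t\in I$, $t\ge s$. Each $m_S$ is nonincreasing, with total decrease at most $\diam x(I)$.

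Fix $s$, choose $\tau_i$ with $\gamma_i(\tau_i)=x_i(s)$, and order the nodes by decreasing $\tau_i$. For each initial segment $S$ of this order there is a $\tau$ such that $x_i(s)-\gamma_i(\tau)$ is nonnegative on $S$ and nonpositive off $S$. Now
\[
\sum_{i\in S}w_i(x_i-\gamma_i(\tau))\le\tfrac12\|x-\gamma(\tau)\|+\tfrac12(w^\top x-\tau)
\]
at all times, with equality at time $s$. So \eqref{e:fejer} gives $m_S(s)\le x_S(s)+\eta/2$.

Suppose no $m_S$ decreases by more than $\eta/2$ on $[s',t']\subset I$. Then for each $s\in[s',t']$ there is an order whose initial segments all satisfy
\[
m_S(s')-\eta\le x_S(s)\le m_S(s').
\]
For a given order, these inequalities confine $x(s)$ to a closed set of diameter at most $2n\eta$. The connected set $x([s',t'])$ is covered by $n!$ such sets, so its diameter is at most $2n\cdot n!\,\eta<\rho$. Hence every $\rho$-move decreases $\sum_Sm_S$ by more than $\eta/2$, which proves \eqref{e:few}.

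{\it (iv)} From now on let
\[
K=32nc_2,\qquad\eta=c_1(K+2)\eps,\qquad r_0=4nc_2\eta .
\]
Note that $c_1\ge2$ by \eqref{e:h}. We claim that \eqref{e:fejer} holds on every compact interval $I$ on which $r\le R\le4r$ for some $r\ge r_0$.

Put $\rho=r/(4n)$. By \eqref{e:R}, we can apply \eqref{e:pump} to $z=x-\gamma(\tau)$ with $r/2$ in place of $r$. So \eqref{e:fejer} holds on each subinterval $I'\subset I$ with $\nu_\rho(x;I')\le K+1$. On such a subinterval, \eqref{e:few} improves the count to $8c_2r/\rho=K$. If $\nu_\rho(x;I)>K$, the shortest initial subinterval containing $K+1$ moves would contain exactly $K+1$, a contradiction. Hence we may take $I'=I$, and the claim follows.

In particular,
\begin{equation}\label{e:stay}
R(t)\le\max\{R(s),r_0\}+\eta\qquad(s\le t).
\end{equation}
Otherwise, with $r=\max\{R(s),r_0\}$, the function $R$ would rise from $r$ to above $r+\eta$ while staying in $[r,4r]$. This contradicts \eqref{e:fejer} at $\gamma(\tau)=p$.

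We deduce that
\begin{equation}\label{e:count}
\nu_\rho(x)\le8(c_2+1)R(0)/\rho\qquad\text{for all }\rho\ge8r_0 .
\end{equation}
Let $J\ge0$ be the least integer with $2^{-J}R(0)\le\rho/4$, so that $J\le8R(0)/\rho$. Cut time at the first instants at which $R=2^{-j}R(0)$, $j=1,\dots,J$, as far as these exist. For $j\le J$ put $r=2^{-j}R(0)\ge r_0$. On the $j$th piece $r\le R\le4r$ by \eqref{e:stay}, so \eqref{e:few} allows at most $8c_2r/\rho$ moves there. Once $R\le\rho/4$, it stays below $\rho/2$ by \eqref{e:stay}, and there are no further moves. At most $J$ moves straddle a cut. Summing gives \eqref{e:count}.

{\it (v)} The bound \eqref{e:count} also holds for $y$, which is an $\eps$-solution too. Let $z=x-y$ and $\|z(t)\|=2r$. If $r<32nr_0$, we are done. Otherwise apply \eqref{e:pump} from the last time before $t$ at which $\|z\|=r$. Each $2\rho$-move of $z$ is a $\rho$-move of $x$ or of $y$, so
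\[
r\le c_1\eps\big(1+64n(c_2+1)R(0)/r\big).
\]
By \eqref{e:R}, $R(0)\le2\|x(0)-p^0\|_\infty$. Solving for $r$ and using $\|z\|_\infty\le\|z\|/\min_iw_i$ completes the proof.
\end{pf}

It remains to show that errors do accumulate along a rotation. The difficulty is that the order in which the agents act must be produced by monotone functions that do not depend on time.

Fix a rotation, with $\sigma^k$ and $S_k$ as in \eqref{e:Sk}. Each $S_k$ is one class or the union of two opposite classes, and no edge joins opposite classes. Every node lies in at least one of any $n$ consecutive sets $S_k$. Put $g^k=L\one_{S_k}$. This vector is nonnegative on $S_k$ and nonpositive elsewhere, and its nonzero entries have absolute value in $[\underline a,d]$.

A \emph{schedule} of length $m$ consists of signs $s_k\in\{-1,1\}$, numbers $\delta_k>0$ with $d\sum_k\delta_k\le1$, and points $y^0,\dots,y^m$ with
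\[
y^k=y^{k-1}-s_k\delta_kg^k,\qquad k=1,\dots,m .
\]
It has \emph{margin} $\mu>0$ if all $\delta_k\ge\mu$ and, whenever $1\le k<l\le m$ and $i\in S_k$,
\begin{equation}\label{e:margin}
g_i^{k+1}=\dots=g^l_i=0\quad\text{or}\quad s_k(y^k_i-y^l_i)\ge\mu .
\end{equation}

\begin{lemma}\label{l:schedule}
Suppose there is a schedule of length $m$ and margin $\mu$, and $0<\eps m\le\mu\min\{1,d\}$. Then
\[
\Omega(\eps)\ge\Big(\frac{\underline a\,m}{2dn}-1\Big)\eps .
\]
This deviation is achieved at all large times, with functions $f_i$ that take finitely many values.
\end{lemma}

\begin{pf}
We first define perturbed points $x^k$. Let $b=\eps/(4dn)$ and $W^0=0$. Put $W^k_i=bk\sigma^k_i$ for $i\in S_k$ and $W^k_i=W_i^{k-1}$ otherwise. Then $\|W^k-bk\sigma^k\|_\infty\le bn$, so $x^k=y^k-LW^k$ satisfies
\[
\|x^k-y^k+bkL\sigma^k\|_\infty\le\eps/2 .
\]
By \eqref{e:wave}, $L\sigma^k$ vanishes on $S_k$. Since $\sigma^m$ is nonconstant, $\|L\sigma^m\|_\infty\ge2\underline a$. Therefore
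\begin{align}
|x^k_i-y^k_i|&\le\eps/2\qquad(i\in S_k),\label{e:close}\\
\|x^m-y^m\|_\infty&\ge2\underline a\,bm-\eps/2 .\label{e:far}
\end{align}
We have $x^k=x^{k-1}-s_kL\psi^k$, where
\[
\psi^k=\delta_k\one_{S_k}+s_k(W^k-W^{k-1}).
\]
The vector $\psi^k$ vanishes off $S_k$ and is constant on classes. Its entries on $S_k$ lie in $(0,2\delta_k)$, because $2bm<\mu$. In particular, $g^k_i=0$ implies $x^k_i=x^{k-1}_i$. Also $\|x^l-y^l\|_\infty\le2dbm\le\mu$. So \eqref{e:margin} and \eqref{e:close} give, for $i\in S_k$ and $l\ge k$,
\begin{equation}\label{e:box}
s_k(y^l_i-y^k_i)\le0,\qquad s_k(x^l_i-y^k_i)\le\eps/2 .
\end{equation}

Next we define $f$. Let $\chi$ be the indicator function of $(0,\infty)$, let $\Lambda>1$ be large, and put
\begin{equation}\label{e:stair}
f_i(\xi)=\sum_{1\le k\le m,\ i\in S_k}s_k\Lambda^{m-k}\chi\big(s_k(\xi-y^k_i)\big).
\end{equation}
Each term is nondecreasing. To meet Assumption \ref{a:f}, add $\chi(\xi-X)-\chi(-\xi-X)$ with $X>\max_k\{\|x^k\|_\infty,\|y^k\|_\infty\}$; this term is zero along the paths $\hat x,\hat y$ below. The interval $F_i^{\eps/2}(\xi)$ is the sum of the corresponding intervals of the terms. That of term $k$ contains $0$ if $s_k(\xi-y_i^k)\le\eps/2$, and it contains $s_k\Lambda^{m-k}$ if $s_k(\xi-y_i^k)\ge-\eps/2$.

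Define $\hat x=y^0-L\int_0^t\hat u$ in $m$ consecutive stages. In stage $k$, let $\hat u_i=s_k\Lambda^{m-k}$ for a time $\psi_i^k\Lambda^{k-m}$ and $\hat u_i=0$ afterwards. The stage ends when all inputs are zero, so it lasts at most $2\delta_k\Lambda^{k-m}$. After stage $m$ let $\hat u=0$. In stage $k$ the path $\hat x$ goes from $x^{k-1}$ to $x^k$. Each coordinate is monotone, and those in $S_k$ move in the direction $-s_k$.

During stage $k$ select values for the terms of $f_i$ at $\hat x_i$ as follows. Terms with index below $k$ get the value $0$, as \eqref{e:box} allows. Term $k$, if present, gets the value $\hat u_i$, as \eqref{e:close} and the direction of motion allow. Later terms get their actual values, whose sum has modulus at most $m\Lambda^{m-k-1}$. After stage $m$ all terms get the value $0$. This defines $u$ with
\[
u_i\in F^{\eps/2}_i(\hat x_i),\qquad\int_0^\infty\|u-\hat u\|_\infty\,dt\le\frac{2m}{d\Lambda}.
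\]
So $x=y^0-L\int_0^t u$ converges to $\hat x$ uniformly on $[0,\infty)$ as $\Lambda\to\infty$, in the sense that $\sup_t\|x-\hat x\|_\infty\to0$. In particular, it is an $\eps$-solution for large $\Lambda$.

The same construction with $W^k=0$ and $\eps=0$ gives a path $\hat y$ through the points $y^k$, with input $\hat v$, and a selection $v_i\in F_i^0(\hat y_i)$ with $\int_0^\infty\|v-\hat v\|_\infty\to0$. Since $\dot{\hat y}=-Lv+L(v-\hat v)$, Lemma \ref{l:kato} gives $\sup_t\|y-\hat y\|\to0$ for the exact solution $y$ from $y^0$. Finally, $y^m\in\calD$ by \eqref{e:box}, and $\|y^0-y^m\|_\infty\le1$. The claim follows from \eqref{e:far} for large $\Lambda$.
\end{pf}

\begin{theorem}\label{t:lower}
Suppose $\calG$ is strongly connected. The following hold for all small $\eps>0$, with $c>0$ depending only on $L$.
\begin{enumerate}[(i)]
\item If $\calG$ has a rotation, then $\Omega(\eps)\ge c\,\eps\log(1/\eps)$.
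\item Suppose the nodes can be split into nonempty sets $V_0,\dots,V_3$ such that every edge stays in one set or goes from some $V_r$ to $V_{r+1\bmod4}$. Then $\Omega(\eps)\ge c\sqrt\eps$.
\end{enumerate}
\end{theorem}

\begin{pf}
{\it (i)} Edges between different classes advance by an amount in the open interval $(0,1)$. So we can move the classes slightly and assume that no two are opposite. Then each $S_k$ is one class; let $s_k$ be the value of $\sigma^k$ on it. Put $\lambda=\underline a/(4d)$, $\delta_k=\lambda^k/d$ and $y^0=0$. For $i\in S_k$,
\[
s_k(y^k_i-y^l_i)=\sum_{r=k+1}^ls_ks_r\delta_rg^r_i .
\]
Suppose some term is nonzero, and let $r$ be the first such index. Then $i$ has a neighbor outside its class, and every such neighbor changes sign before $i$ does again. Hence $i\notin S_r$, and $r$ is the first step after $k$ at which a neighbor of $i$ changes sign. By \eqref{e:wave} that neighbor had sign $s_k$, so $s_r=-s_k$. As $g_i^r\le-\underline a$, term $r$ is at least $\underline a\delta_r$. The later terms have total modulus at most $d\delta_r\lambda/(1-\lambda)\le\underline a\delta_r/3$.

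So the schedule has margin $\min\{1,\underline a/2\}\lambda^m/d$. Take the largest $m$ with $\lambda^m\ge\sqrt\eps$. For small $\eps$, Lemma \ref{l:schedule} applies and gives the bound.

{\it (ii)} Use the rotation $\theta=r/2$ on $V_r$. Then $S_k=V_1\cup V_3$ for odd $k$ and $S_k=V_0\cup V_2$ for even $k$. With $s_k=(-1)^{k+1}$ we have $g^k=s_kg^1$. Put $\delta_k=\delta=1/(dm)$ and
\begin{equation}\label{e:line}
y^k=(m+2-k)\,\delta g^1 .
\end{equation}
For $i\in S_k$ we get $s_k(y^k_i-y^l_i)=(l-k)\delta g_i^k$, which is at least $\underline a\delta$ unless $g^1_i=0$. So the margin is $\min\{1,\underline a\}/(dm)$, and Lemma \ref{l:schedule} applies with $m$ of order $\eps^{-1/2}$.
\end{pf}

Theorems \ref{t:lip}, \ref{t:holder} and \ref{t:lower} combine into the following answer to our question.

\begin{corollary}\label{c:main}
A strongly connected digraph has finite gain if and only if it has no rotation. If it has one, then for small $\eps$
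\[
c\,\eps\log(1/\eps)\le\Omega(\eps)\le C\sqrt\eps ,
\]
with $c,C>0$ depending only on $L$. On a directed cycle with $n\ge4$ nodes and any positive weights, $\Omega(\eps)$ has exact order $\sqrt\eps$ as $\eps\to0$.
\end{corollary}

For the last statement, split the cycle into four arcs.

\begin{remark}
The order $\sqrt\eps$ occurs even with identical agents. On the directed $4$-cycle with unit weights, the entries of $g^1$ are $\pm1$. With \eqref{e:line}, the paths $\hat x,\hat y$ are positive on $V_1\cup V_3$ and negative on $V_0\cup V_2$. The two functions defined by \eqref{e:stair} vanish on the negative and on the positive half-line, respectively. Hence all four agents can use their sum.
\end{remark}

\begin{remark}
A spanning tree is not enough for any of the upper bounds. Suppose $\calG$ has one, but its set of roots $S$ is not all of $\calI$. Take the quantizer from the proof of Theorem \ref{t:undirected} and the equilibrium $p=(\Delta/2)\one_S$. Then $p-t\Delta L\one_S$ is also an exact solution until some coordinate has moved by $\Delta/2$, and $\Delta$ is arbitrary. That solutions need not be unique was noted by \cite{Frasca2012}.
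\end{remark}

\section{Applications to quantized consensus}\label{s:quant}

Consider the three quantizers treated by \cite{Wei2017},
\begin{gather*}
q^s(\xi)=\Delta\big\lfloor\xi/\Delta+\tfrac12\big\rfloor,\qquad q^a(\xi)=\Delta\lfloor\xi/\Delta\rfloor,\\
q^l(\xi)=\sign(\xi)\exp\big(q^s(\ln|\xi|)\big),\qquad q^l(0)=0 .
\end{gather*}
Filippov solutions may slide along their thresholds, and an implementation has to approximate this motion. We say that it has \emph{tolerance} $\eps$ if the value that agent $i$ uses and sends always lies in $F_i^\eps(x_i)$. This covers thresholds displaced by at most $\eps$, hysteresis bands of half-width $\eps$, and smoothing of the jumps over a distance $\eps$ on each side.

\begin{corollary}\label{c:hyst}
Suppose $\calG$ is strongly connected and each agent uses one of $q^s,q^a,q^l$, with its own step. Let $x$ be a trajectory of an implementation with tolerance $\eps$, and $y$ the Filippov solution with $y(0)=x(0)$. Then
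\[
\sup_{t}\|x(t)-y(t)\|_\infty\le C\big(\eps+\sqrt{\eps\|x(0)\|_\infty}\big).
\]
If $\calG$ has no rotation, the left side is also at most $\kappa\eps$, with $\kappa<\infty$. Neither constant depends on the quantizers.
\end{corollary}

\begin{pf}
We have $0\in\calD$, so Theorems \ref{t:holder} and \ref{t:lip} apply.
\end{pf}

Sampling with period $T_s$ gives the iteration
\begin{equation}\label{e:euler}
x[k+1]=x[k]-T_sLq^s(x[k]),
\end{equation}
of the type studied by \cite{Frasca2009}. Without rotations it is first-order accurate on the whole time axis, in spite of the discontinuities.

\begin{corollary}
Suppose $\calG$ is strongly connected and has no rotation, and $4\kappa dT_s\le1$. Let $y$ be the Filippov solution of $\dot y=-Lq^s(y)$ with $y(0)=x[0]$. Then for all $k\ge0$
\[
\|x[k]-y(kT_s)\|_\infty\le2\kappa dT_s\,(\osc x[0]+\Delta).
\]
\end{corollary}

\begin{pf}
All constant vectors lie in $\calD$. By Lemma \ref{l:kato} and conservation of $w^\top y$, the inequalities $y\le c\one_\calI$ and $y\ge c\one_\calI$ therefore persist in time. Hence $\osc y(t)\le\osc x[0]$.

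Put $\eps=2dT_s(\osc x[0]+\Delta)$. Suppose the linear interpolation of \eqref{e:euler} is an $\eps$-solution on $[0,kT_s]$, which is trivial for $k=0$. Then $\osc x[k]\le\osc x[0]+2\kappa\eps$, so
\[
\|x[k+1]-x[k]\|_\infty\le dT_s(\osc x[0]+2\kappa\eps+\Delta)\le\eps .
\]
Thus it is an $\eps$-solution up to time $(k+1)T_s$. By induction it is one at all times, and the deviation is at most $\kappa\eps$.
\end{pf}

On an undirected ring or a complete graph with equal weights, both corollaries hold with $\kappa=n-1$.

\section{Conclusions}\label{s:concl}

We studied how bounded measurement errors displace the trajectories of consensus protocols with monotone measurements on strongly connected digraphs. A linear bound, uniform in time, initial state and nonlinearity, holds exactly when the digraph has no rotation. For initial states at bounded distance from the equilibria a square-root bound always holds, and its order is sharp on directed cycles with at least four nodes.

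Three points are left open. For digraphs that have a rotation but are not covered by Theorem \ref{t:lower} (ii), such as the directed triangle, we have not determined the exact order of $\Omega$. The proof of Theorem \ref{t:lip} gives no explicit constant for directed graphs. Finally, the quantizers in Theorem \ref{t:lower} are nonuniform and depend on $\eps$, and we have not decided whether the uniform quantizer alone can have infinite gain on a strongly connected digraph.

\end{document}
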